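# Instance-Optimal Rollout Allocation for Federated LQR under Heterogeneous Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fleet of clients that learn a common linear quadratic regulator (LQR) gain from measured rollout costs. The clients share unknown dynamics and have unknown, different noise covariances. Rostami, Talebi and Kia allocate rollouts in proportion to the standard deviations of the clients' gradient estimates, and prove stable convergence to a neighborhood that has a bias floor and grows like $1/\delta$ in the failure probability $\delta$. We show that the rollout complexity is governed by a different quantity, an index $\chi$ of the clients' normalized Hessians. Our method samples only as many client–direction pairs as the gain has entries, and removes the smoothing bias by rational fitting. Under finite fourth moments it keeps every executed gain stabilizing and reaches any relative accuracy $\varepsilon$ with $O(\chi\log(1/\delta)/(r^2T\varepsilon))$ rollouts plus lower-order terms, where $r$ is the exploration radius and $2T$ the rollout length. Its uplink grows only like $\log(1/\varepsilon)$. For Gaussian noise and local exploration, we prove a matching lower bound against adaptive allocation rules, with constants independent of the fleet. On an explicit fleet of $M$ clients, both uniform and standard-deviation allocation lose a factor of order $\sqrt M$.

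## I. Introduction

In federated LQR learning, a server improves a shared feedback gain using rollouts executed by its clients. When the clients are driven by different process noise, the server must decide whose rollouts to request. This paper determines the best decision, up to constants that do not depend on the fleet.

Rostami, Talebi and Kia [1] choose the rollout counts that minimize the variance of the fleet-average gradient estimate. Their main guarantee [1, Theorem 3] states that, with probability $1-\delta$, the iterates of $N$ rounds are stabilizing and approach the optimal cost up to
$$
\frac{\big(\bar b+\sqrt{N\bar v/\delta}\,\big)^2}{2\mu}. \tag{1}
$$
Here $\bar b$ and $\bar v$ bound the bias and variance of the update, and $\mu$ is a gradient-domination constant. The resulting budget [1, Corollary 3] is of order $\log^2(1/\varepsilon)/(\delta\varepsilon)$ rollouts and as many uplink scalars. It applies only above the floor set by $\bar b$, and its allocation gain is proved for known, or accurately predicted, variances.

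Our starting point is that the server does not need the fleet-average gradient. Every client's gradient vanishes at the same gain, so any sufficiently independent set of partial derivatives locates that gain. Rescaling a client's noise multiplies its signal and its measurement error alike. What distinguishes clients is the set of directions that their noise excites.

*Related work.* Global convergence of policy gradient for LQR was established in [2]. Malik et al. [3] obtain $\tilde O(\varepsilon^{-2})$ rollouts from independent cost evaluations and $\tilde O(\varepsilon^{-1})$ when two evaluations share their randomness. Unbounded additive noise is treated in [4]. The rate $\tilde O(\varepsilon^{-1})$ is attained in [5] by an estimator that uses the state and perturbs the input. Li and Xie [6] attain it with polylogarithmic dependence on $1/\delta$, using pairs of rollouts with a shared initial state. Our rollouts are independent and reveal only their costs. Federated LQR with different dynamics or unreliable links is studied in [7], [8].

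In zeroth-order optimization, kernel estimators reduce the smoothing bias of highly smooth objectives [9]. The closest precedent for our index is the Hessian-dependent complexity of a single quadratic, found by Yu et al. [10], who also estimate the Hessian in a first stage and allow heavy tails; see [11] for nonquadratic objectives. These works have one objective and no choice of client.

We use four established tools: median-of-means estimation [12], the linearized residual for rational fitting [13], barycentric spanners [14], and the plant perturbation of Simchowitz and Foster [15] that preserves the optimal closed loop.

*Contributions.*

- We prove stable convergence to any accuracy at a fixed radius, under finite fourth moments. The dependence on $1/\delta$ is logarithmic, and the guarantee covers an allocation learned from data (Theorem 1). This answers the questions on concentration and estimated allocations raised in [1], by means of a different algorithm.
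- The leading term depends on the covariances only through $\chi$, and has no further dependence on the number of clients. The uplink falls from order at least $1/\varepsilon$ to order $\log(1/\varepsilon)$.
- We prove a matching lower bound for actual Gaussian rollout costs. It holds for every fleet and every plant with invertible $A$ when the radius is small, and for every fleet on an explicit plant at every admissible radius (Theorem 2).
- We show that the allocation of [1] can lose an unbounded factor, however the data are aggregated (Corollary 1).

Section II gives the model, Section III the allocation, Section IV the guarantees, and Section V an example. Longer proofs are in the Appendix.

## II. Model-Free Federated LQR with Scalar Communication

Under a gain $K\in\mathbb R^{n_u\times n_x}$, client $i\le M$ evolves as
$$
x_{t+1}=A_Kx_t+w_t^{(i)},\qquad A_K=A-BK .
$$
Let $\mathcal S$ be the set of stabilizing gains, and let $K_0\in\mathcal S$ be given. We identify gains with vectors in $\mathbb R^D$, $D=n_un_x$. The norm $\|\cdot\|$ is Euclidean on vectors and gains, and spectral on other matrices.

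**Assumption 1 (Process noise).** The disturbances of client $i$ are i.i.d., with zero mean, covariance $W_i\ne0$ and finite fourth moment. Initial states have finite fourth moment and are independent of the disturbances. Rollouts are independent, and $\bar W=\frac1M\sum_iW_i\succ0$.

Let $Q,R\succ0$ and $Q_K=Q+K^\top RK$. For $K\in\mathcal S$, define $P_K=Q_K+A_K^\top P_KA_K$ and $\Sigma_{K,i}=W_i+A_K\Sigma_{K,i}A_K^\top$. The average costs are $J_i(K)=\operatorname{Tr}(P_KW_i)$, and the fleet objective is $J=\frac1M\sum_iJ_i$. All are minimized by the Riccati gain $K^\star$, and a star denotes a value at $K^\star$.

With $\Psi=R+B^\top P_\star B$ and $E_K=RK-B^\top P_KA_K$, the standard identities [2] read
$$
\nabla J_i(K)=2E_K\Sigma_{K,i},\qquad
J_i(K)-J_i^\star=\operatorname{Tr}\big(\Psi\Delta\Sigma_{K,i}\Delta^\top\big),\quad \Delta=K-K^\star . \tag{2}
$$
In particular, $E_\star=0$ and $\nabla^2J_i(K^\star)\Delta=2\Psi\Delta\Sigma_{\star,i}$.

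A rollout lasts $2T$ steps and yields the single number
$$
\widehat J_i(K)=\frac1T\sum_{t=T+1}^{2T}x_t^\top Q_Kx_t .
$$
A client may combine several such numbers before uploading a scalar. As in [1], scalars are received exactly.

*Prior information.* Put $\theta_i=\operatorname{Tr}W_i$. The server knows $\Lambda,\kappa,\omega\ge1$ and $\sigma\in(0,1]$ such that $\Lambda$ bounds $\|A\|$, $\|B\|$, $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$ and $\|P_{K_0}\|$, and
$$
\mathbb E\|w_t^{(i)}\|^4\le\kappa\theta_i^2,\qquad
\mathbb E\|x_0\|^4\le\omega^2\theta_i^2,\qquad
\frac1M\sum_i\frac{W_i}{\theta_i}\succeq\sigma I .
$$
Such numbers exist for every instance satisfying Assumption 1. They replace the smoothness, margin and variance bounds used to tune the method of [1]. Note that $\theta_i/\Lambda\le J_i^\star\le J_i(K_0)\le\Lambda\theta_i$.

*Constants.* The constants $C$ and $1/c$ are bounded by polynomials in $\Lambda,n_x,n_u$, and so do not depend on the fleet. Constants $C_p$ may also depend polynomially on $p$, and constants $C'$ on $1/\sigma$ and $1/r$. Their values may change from line to line. We set
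$$
\nu=2n_x^2,\qquad d_p=\frac1{4\Lambda^{5/2}p^{3/2}},\qquad r_0=\frac{d_\Lambda}{8\nu},
$$
and fix an exploration radius $0<r\le r_0$.

**Lemma 1 (Stability margin and measurement error).** Let $K\in\mathcal S$ and $\|P_K\|\le p$, where $p\ge\Lambda$. Every complex matrix $Z$ with $\|Z-A_K\|\le\Lambda d_p$ satisfies
$$
\|Z^t\|\le\sqrt{\Lambda p}\,\big(1-1/(4\Lambda p)\big)^t .
$$
Within distance $d_p/2$ of $K$, the derivatives of $J_i$ up to order three are bounded by $C_p\theta_i$. Every gain within distance $d_p$ of $K$ is stabilizing and satisfies
$$
|\mathbb E\widehat J_i-J_i|\le C_p\omega e^{-T/C_p}\theta_i,\qquad
\operatorname{Var}\widehat J_i\le C_p\theta_i^2\big(\kappa/T+\omega^2e^{-T/C_p}\big).
$$

Since $P_\star\preceq P_{K_0}$, the lemma applies at $K^\star$ with $p=\Lambda$.

**Problem 1.** Determine how many rollouts are needed to find $\widehat K$ with $J(\widehat K)\le(1+\varepsilon)J^\star$ with probability $1-\delta$, while executing only stabilizing gains, and how these rollouts should be allocated.

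## III. Rollout Allocation over Clients and Directions

Define the normalized Hessians $H_i=\nabla^2J_i(K^\star)/J_i^\star$ and $\bar H=\nabla^2J(K^\star)/J^\star$, and set
$$
\chi=\max_{\Delta\ne0}\frac{\langle\Delta,\bar H\Delta\rangle}{\max_i\|H_i\Delta\|^2},\qquad
\gamma=\min_{\|\Delta\|=1}\max_i\|H_i\Delta\| . \tag{3}
$$
The numerator of $\chi$ measures what a gain error $\Delta$ costs the fleet. The denominator measures how visible that error is to the client best placed to detect it.

**Proposition 1 (Properties of the index).** We have
$$
\chi\le\min\{1/\lambda_{\min}(\bar H),\,1/\gamma\},\qquad \gamma\ge2\sigma/\Lambda^2 .
$$
The matrices $H_i$, and hence $\gamma$, are unchanged when each $W_i$ is multiplied by its own positive scalar.

*Proof.* The matrix $\bar H$ is a convex combination of the $H_i$, so $\|\bar H\Delta\|\le\max_i\|H_i\Delta\|$. The bounds on $\chi$ follow from $\langle\Delta,\bar H\Delta\rangle\le\|\bar H\Delta\|^2/\lambda_{\min}(\bar H)$ and $\langle\Delta,\bar H\Delta\rangle\le\|\Delta\|\,\|\bar H\Delta\|$. By (2) and $\Sigma_{\star,i}\succeq W_i$, we have $\frac1M\sum_iH_i\succeq(2\sigma/\Lambda^2)I$, which bounds $\gamma$. The last claim holds because $J_i$ is linear in $W_i$. ∎

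The value $1/\lambda_{\min}(\bar H)$ is what (3) becomes if $\|\bar H\Delta\|$ replaces $\max_i\|H_i\Delta\|$, that is, if only the fleet-average gradient is used. Under the scaled noise $W_i=\alpha_iW_0$ of [1], all $H_i$ coincide, and $\chi$ does not depend on the scales.

### A. Derivatives without Smoothing Bias

Along a line of gains, the LQR cost is a rational function of bounded degree. It can therefore be fitted exactly on an interval of fixed length.

Let $t_0,\dots,t_{2\nu}\in[-1,1]$ be the zeros of the Chebyshev polynomial of degree $2\nu+1$. Given numbers $y_l$, consider the following linear program over real polynomials $\mathsf p,\mathsf q$ of degree at most $\nu$:
$$
\min_{\mathsf p,\mathsf q}\ \max_l|\mathsf p(t_l)-y_l\mathsf q(t_l)|
\quad\text{s.t.}\quad \mathsf q(t)=1+\sum_{j\ge1}q_jt^j,\quad \sum_{j\ge1}|q_j|\le\tfrac13 . \tag{4}
$$

**Lemma 2 (Stable rational differentiation).** Let $\|U\|=1$, and suppose that $A_{K+zU}$ is Schur stable for all complex $|z|\le4\nu h$. Put $\varphi(t)=J_i(K+thU)$. If $|y_l-\varphi(t_l)|\le e$ for all $l$, then every solution $\hat\varphi=\hat{\mathsf p}/\hat{\mathsf q}$ of (4) satisfies $|\hat\varphi^{(j)}(0)-\varphi^{(j)}(0)|\le Ce$ for $j=1,2$.

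*Proof.* Write $Z_t=A_{K+thU}$. Then
$$
\varphi(t)=\operatorname{vec}(Q_{K+thU})^\top(I-Z_t\otimes Z_t)^{-1}\operatorname{vec}W_i .
$$
By Cramer's rule, $\varphi=\mathsf p/\mathsf q$ with degrees at most $\nu$, where $\mathsf q(t)=\det(I-Z_t\otimes Z_t)/\det(I-Z_0\otimes Z_0)$. This polynomial has no zero in $|t|\le4\nu$. Thus $\mathsf q(t)=\prod_j(1-z_jt)$ with $|z_j|\le1/(4\nu)$, and $\sum_{j\ge1}|q_j|\le\exp(1/4)-1<1/3$. The true pair is therefore feasible.

Feasible denominators lie in $[2/3,4/3]$ on $[-1,1]$. Hence the optimal value is at most $4e/3$, which gives $|\hat\varphi(t_l)-y_l|\le2e$ and $|\hat\varphi(t_l)-\varphi(t_l)|\le3e$.

The polynomial $\hat{\mathsf p}\mathsf q-\mathsf p\hat{\mathsf q}$ thus has degree at most $2\nu$ and modulus at most $6e$ at the nodes. The Lebesgue constant of Chebyshev interpolation is $O(\log\nu)$, so by Markov's inequality [16] this polynomial and its first two derivatives are at most $Ce$ at zero. Finally, $\hat\varphi-\varphi$ is this polynomial times $1/(\mathsf q\hat{\mathsf q})$, whose value and first two derivatives at zero are bounded by an absolute constant. ∎

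A *derivative call* at $K$, with direction $U$ and radius $h$, works as follows. The client computes median-of-means estimates $y_l$ at the gains $K+t_lhU$, solves (4), and uploads the single scalar $\hat\varphi^{(j)}(0)/h^j$.

**Lemma 3 (Cost of a derivative call).** Let $K$ be within $d_p/2$ of a gain satisfying the hypothesis of Lemma 1. Let $h\le d_p/(8\nu)$, $0<a\le1$, $0<\delta'\le1/2$ and $T\ge C_p\log(2\omega/a)$. With at most
$$
C_p\Big(1+\frac{\kappa}{Ta^2}\Big)\log\frac1{\delta'}
$$
rollouts, all at stabilizing gains, a call estimates $\partial_U^jJ_i(K)$ to within $a\theta_i/h^j$ with probability $1-\delta'$, for $j=1,2$. The same budget estimates $J_i(K)$ to within $a\theta_i$.

*Proof.* Put $e=a\theta_i/C$. By Lemma 1, the hypothesis of Lemma 2 holds and the bias at each node is at most $e/2$. By Chebyshev's inequality, the mean of $C_p(1+\kappa/(Ta^2))$ rollouts is within $e/2$ of its expectation with probability $3/4$. By Hoeffding's inequality, the median of $\lceil8\log((2\nu+1)/\delta')\rceil$ such means fails to be so with probability at most $\delta'/(2\nu+1)$. Take a union bound over the nodes and apply Lemma 2. ∎

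### B. Selecting the Clients

Any finite set that spans $\mathbb R^D$ contains $D$ vectors in terms of which every member has coefficients in $[-2,2]$. Such a *barycentric spanner* can be computed in polynomial time [14]. One exchanges vectors as long as an exchange more than doubles the absolute determinant, and Cramer's rule then bounds the coefficients. We apply this to the rows of the clients' estimated Hessians.

**Algorithm 1** (accuracy $\eta$, failure probability $\delta$).

1. *Normalize.* Each client uploads an estimate $s_i$ of $J_i(K_0)$. Put $f_i=J_i/s_i$.
2. *Pilot.* Starting from $K_0$, take gradient steps on $f=\frac1M\sum_if_i$ using derivative calls. Call the result $K^{(0)}$.
3. *Select.* Estimate the rows $\hat g_{ij}$ of each $\nabla^2f_i(K^{(0)})$. Choose a barycentric spanner $\{\hat g_{i_lj_l}\}_{l\le D}$ and stack it into a $D\times D$ matrix $\widehat G$.
4. *Refine.* In round $k=0,\dots,N-1$, for each $l\le D$, client $i_l$ uploads an estimate $z_{k,l}$ of $\partial_{j_l}f_{i_l}(K^{(k)})$ from a call of radius $r/2$. The server sets
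$$K^{(k+1)}=K^{(k)}-\widehat G^{-1}z_k .$$
5. Return $\widehat K=K^{(N)}$.

The tolerance in Step 4 halves from round to round, and the $D$ selected pairs receive equal counts. All parameters are specified in the proof of Theorem 1 in terms of known quantities. The algorithm does not need $\chi$ or any variance.

## IV. Stability, Convergence and Optimality

### A. Convergence without an Error Floor

**Theorem 1 (Stable convergence).** Let Assumption 1 hold, and let $0<\eta<1$, $0<\delta\le1/2$ and $T\ge C'\log(2\omega/\eta)$. With probability at least $1-\delta$, all iterates and all executed gains of Algorithm 1 are stabilizing, the gains executed in Step 4 lie within $r$ of $K^\star$, and
$$
\max_i\|H_i(\widehat K-K^\star)\|\le\eta,\qquad
\frac{J(\widehat K)-J^\star}{J^\star}\le C\chi\eta^2,\qquad
\max_i\frac{J_i(\widehat K)-J_i^\star}{J_i^\star}\le\frac{C\eta^2}{\gamma}. \tag{5}
$$
The total number of rollouts is at most
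$$
\frac{C\kappa\log(1/\delta)}{r^2T\eta^2}
+C\log\frac2\eta\,\log\frac2{\eta\delta}
+C'\kappa M\log\frac{2M}\delta , \tag{6}
$$
where the last term accounts for Steps 1–3. The total uplink is at most $C'M+D\lceil\log_2(1/\eta)\rceil$ scalars.

For small $\varepsilon$, the choice $\eta^2=\varepsilon/(C\chi)$ gives relative accuracy $\varepsilon$ with leading term
$$
\frac{C\kappa\,\chi\log(1/\delta)}{r^2T\varepsilon}. \tag{7}
$$
In contrast to (1), the radius creates no floor, and the finite rollout length costs only the condition $T\gtrsim\log(1/\varepsilon)$. The last bound in (5) also protects each client individually, including those whose cost is negligible in the fleet average.

### B. A Matching Lower Bound

Now let the noise be Gaussian, so that $\kappa=3$ is admissible, and let $x_0=0$. Fix a nominal plant $(A,B)$, a compact set $\mathcal K\subset\mathcal S$, and the closed ball $\mathcal B$ of radius $r$ about $K^\star$.

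A *procedure* chooses the client and the gain of each rollout, adaptively and possibly at random. It sees every measured cost and may know $Q$, $R$ and all $W_i$. We use two terms:

- It is *$(S,S_0)$-local* if every run has at most $S$ rollouts, of which at most $S_0$ lie outside $\mathcal B$, and these lie in $\mathcal K$.
- It is *$(\varepsilon,\delta)$-accurate* if, on every plant within distance $\varepsilon^{1/3}$ of the nominal one, it returns a stabilizing gain of relative gap at most $\varepsilon$ with probability at least $1-\delta$.

**Theorem 2 (Optimality of the index).** Let $\delta\le1/16$ and $T\ge\max\{8,(r\gamma)^{-2}\}$. Suppose that one of the following holds.

- (a) $A$ is invertible and $r\le\gamma$.
- (b) $n_x\ge2$, $n_u=1$, $A=0$, $Q=I$, $R=1$, and $B$ is a unit vector with $\Delta B=0$ for a maximizer $\Delta$ in (3).

There is $\varepsilon_0>0$, depending only on the instance, $r$ and $\mathcal K$, with the following property. If $(1+S_0)T\varepsilon\le\varepsilon_0$, then every $(S,S_0)$-local, $(\varepsilon,\delta)$-accurate procedure has
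$$
S\ge\frac{c\,\chi\log(1/\delta)}{r^2T\varepsilon}. \tag{8}
$$
The constant $c$ depends only on $\Lambda,n_x,n_u$ and, in case (a), on $\|A^{-1}\|$.

In case (b) we have $H_i\Delta=4\Delta W_i/\theta_i$, which does not involve $B$. A suitable $B$ therefore exists for every fleet.

**Remark 1 (The bounds match).** Run Algorithm 1 with $2\Lambda$ in place of $\Lambda$ and a sufficiently small constant fraction of the radius $r$. On plants near the nominal one, with probability $1-\delta$, Step 4 stays in $\mathcal B$. By Lemma 1, Steps 1–3 stay in a fixed compact subset of $\mathcal S$, and their rollout count does not depend on $\varepsilon$. Stopping the algorithm at the first violation thus makes it local. The index $\chi$ is continuous in the plant. So for fixed $\delta$ and $T$ of order $\log(1/\varepsilon)$, the bounds (6) and (8) agree as $\varepsilon\to0$, up to a factor independent of the fleet, $r$ and $\delta$.

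## V. An Example Separating the Allocation Rules

Take $A=0$, $B=(1,0)^\top$, $Q=I_2$, $R=1$ and $M\ge2$ clients, with
$$
W_1=\dots=W_{M-1}=\operatorname{diag}(1,M^{-1/2}),\qquad W_M=\alpha I_2,\quad\alpha>0 .
$$
Here $H_M=2I$ and $\bar H\preceq4I$, so $\chi\le1$ for all $M$ and $\alpha$. The leading term (7) is therefore $O(\log(1/\delta)/(r^2T\varepsilon))$.

**Corollary 1 (Loss of variance-based allocation).** Let $\delta\le1/16$, $T\ge\max\{8,M/r^2\}$ and $(1+S_0)T\varepsilon\le\varepsilon_0$. An $(S,S_0)$-local, $(\varepsilon,\delta)$-accurate procedure that never gives client $M$ more than $S/M$ rollouts has
$$
S\ge\frac{c\sqrt M\log(1/\delta)}{r^2T\varepsilon}.
$$

Uniform counts satisfy this restriction. So does the rule of [1] with exact variances, once $\alpha$ is small enough. Indeed, the variance of client $M$ is proportional to $\alpha^2$, while the other variances are bounded below on compact sets of stabilizing gains. The rule then gives client $M$ the smallest count, although that client is the most informative about the second state. The corollary places no restriction on how the data are aggregated.

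## VI. Conclusion

Because the clients share their optimal gain, a small set of client–direction pairs can replace the fleet-average gradient. This yields stable convergence without a floor, with logarithmic confidence and uplink costs. Its rollout complexity is optimal in the fleet, the accuracy and the confidence in the regimes of Theorem 2.

Three limitations remain. The dependence on the dimensions and on $\Lambda$ is polynomial but not optimized. The pilot cost depends polynomially on $1/\sigma$ and $1/r$. Finally, for general plants the lower bound requires $r\le\gamma$, and we do not determine the complexity when larger perturbations are allowed.

## Appendix: Proofs

### Proof of Lemma 1

Write $P=P_K$. We have $I/\Lambda\preceq P\preceq pI$ and $A_K^\top PA_K\preceq(1-1/(\Lambda p))P$. Therefore
$$
\|P^{1/2}ZP^{-1/2}\|\le1-\frac1{2\Lambda p}+\sqrt{\Lambda p}\,\Lambda d_p=1-\frac1{4\Lambda p},
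$$
which gives the bound on $Z^t$. Also $\|K\|\le C_p$, because $K^\top RK\preceq P$.

The series $\sum_t(A_{K'}^t)^\top Q_{K'}A_{K'}^t$, with transposes taken without conjugation, is thus holomorphic and bounded by $C_p$ on the complex ball $\|K'-K\|\le d_p$. Cauchy's estimates give the derivative bounds.

Consider a real gain $K'$ in this ball, first with $x_0=0$. Then $\Sigma_{K',i}-\mathbb Ex_tx_t^\top=A_{K'}^t\Sigma_{K',i}(A_{K'}^t)^\top$, which gives the bias bound.

For the variance, write $T\widehat J_i=w^\top Fw$, where $w=(w_0,\dots,w_{2T-1})$. The map from $w$ to the states has norm at most $\sum_t\|A_{K'}^t\|$, so $\|F\|\le C_p$. The terms $w_s^\top F_{ss'}w_{s'}$ with $s\le s'$ are uncorrelated. Hence
$$
\operatorname{Var}(T\widehat J_i)\le2T\|F\|^2\kappa\theta_i^2+2\|W_i\|^2\|F\|_{\rm F}^2\le C_pT\kappa\theta_i^2 .
$$
A nonzero initial state adds the independent vector $A_{K'}^tx_0$ to $x_t$. Since only times $t>T$ are averaged, this changes $\widehat J_i$ by at most $C_p\omega e^{-T/C_p}\theta_i$ in $L^2$. ∎

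### Proof of Theorem 1

Steps 1–3 make at most $C'M$ estimates, which share a failure probability of $\delta/2$ equally. Each of the $D$ calls in round $k$ of Step 4 is allowed failure probability $\delta2^{k-N}/(2D)$, for a total of at most $\delta/2$. We show that the hypotheses of Lemma 3 hold at each call as long as all earlier estimates have succeeded. A union bound over the first failure then gives probability at least $1-\delta$.

*Normalization.* Estimate $J_i(K_0)$ to within $\theta_i/(2\Lambda)$. Then $s_i\ge J_i(K_0)/2$ and $\theta_i/(2\Lambda)\le s_i\le2\Lambda\theta_i$. Thus $f(K)=\operatorname{Tr}(P_KW)$ with
$$
W=\frac1M\sum_i\frac{W_i}{s_i}\succeq\frac\sigma{2\Lambda}I,\qquad f(K_0)\le2 .
$$

*Pilot.* On $\{f\le3\}$ we have $\|P_K\|\le p:=6\Lambda/\sigma$. All calls in Steps 2 and 3 use the radius $\min\{r,d_p/(8\nu)\}$. The gradient-domination inequality of [2] states that
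$$
f(K)-f^\star\le\frac{\|\Sigma_\star\|}{\lambda_{\min}(W)^2\lambda_{\min}(R)}\|\nabla f(K)\|^2 ,
$$
where $\Sigma_\star$ is the optimal state covariance for $W$. Since $\|\Sigma_\star\|\le\Lambda f^\star\le2\Lambda$, we have $\|\nabla f\|^2\ge2\mu(f-f^\star)$ for a known $\mu\le1$ with $1/\mu\le C'$.

By Lemma 1, some $L$ with $1\le L\le C'$ bounds the gradient and Hessian of $f$ within $d_p/2$ of $\{f\le3\}$. Use the step size $\alpha=\min\{1/L,\,d_p/(2L+2)\}$ and gradient estimates with error at most $\xi\le\sqrt\mu$. Each step then has length at most $d_p/2$, and the descent lemma gives
$$
f(K^+)-f^\star\le(1-\mu\alpha)(f(K)-f^\star)+\alpha\xi^2/2 .
$$
By induction, the iterates stay in $\{f\le3\}$, and the gap after $k$ steps is at most $2(1-\mu\alpha)^k+\xi^2/(2\mu)$.

By (2), the gap is at least $\sigma\|K-K^\star\|^2/(2\Lambda^2)$. So for any prescribed $\varrho\ge1/C'$, we obtain $\|K^{(0)}-K^\star\|\le\varrho$ with at most $C'$ steps and $\xi\ge1/C'$.

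*Selection.* Let $g_{ij}$ be the rows of $\nabla^2f_i(K^\star)$, and put $|\Delta|_\circ=\max_{i,j}|\langle g_{ij},\Delta\rangle|$. Since $\nabla^2f(K^\star)\succeq(\sigma/\Lambda^2)I$,
$$
|\Delta|_\circ\ge\gamma_0\|\Delta\|,\qquad\gamma_0=\sigma/(\Lambda^2\sqrt D).
$$
By Lemma 1 at $K^\star$, the derivatives of the $f_i$ up to order three are bounded by some $C_1\le C$ on the ball of radius $r$. Set
$$
\beta=\frac{4D}{\gamma_0},\qquad\zeta=\frac1{8\beta},\qquad
\bar u=\min\Big\{\frac1{8C_1\beta^2},\frac r{2\beta}\Big\},\qquad\varrho=c\bar u .
$$
Estimate the second derivatives of each $f_i$ at $K^{(0)}$ along the coordinate directions and their normalized pairwise sums, to accuracy $c\zeta$. For small $c$, polarization and the third-derivative bound give $\|\hat g_{ij}-g_{ij}\|\le\zeta\le\gamma_0/2$.

It follows that $\max_{i,j}|\langle\hat g_{ij},\Delta\rangle|\ge|\Delta|_\circ/2$, so the estimated rows span $\mathbb R^D$. The spanner property then yields
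$$
|\Delta|_\circ\le4D\|\widehat G\Delta\|_\infty,\qquad\|\Delta\|\le\beta\|\widehat G\Delta\|_\infty . \tag{9}
$$
All tolerances so far are at least $1/C'$. By Lemma 3, Steps 1–3 use at most $C'\kappa M\log(2M/\delta)$ rollouts and $C'M$ scalars.

*Refinement.* Put $e_k=K^{(k)}-K^\star$ and $u_k=\|\widehat Ge_k\|_\infty$. In round $k$, request $z_{k,l}$ to accuracy $\bar u2^{-k}/4$. We claim that $u_k\le\bar u2^{-k}$.

For $k=0$, this follows from $u_0\le C\varrho$. Suppose it holds at $k$. Then $\|e_k\|\le r/2$ by (9), so all queries lie within $r$ of $K^\star$ and Lemma 3 applies with $p=\Lambda$.

Because $\nabla f_i(K^\star)=0$ for every $i$, we have $|\partial_jf_i(K^{(k)})-\langle g_{ij},e_k\rangle|\le C_1\|e_k\|^2$. The identity $\widehat Ge_{k+1}=\widehat Ge_k-z_k$ and (9) now give
$$
u_{k+1}\le\zeta\beta u_k+C_1\beta^2u_k^2+\frac{\bar u2^{-k}}4
\le\frac{u_k}4+\frac{\bar u2^{-k}}4\le\bar u2^{-k-1}.
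$$
This proves the claim.

Since $s_i/J_i^\star\le2\Lambda^2$, (9) gives $\max_i\|H_ie_N\|\le C_2u_N$ with $C_2=8\Lambda^2D^{3/2}$. Let $N$ be the least nonnegative integer with $C_2\bar u2^{-N}\le\eta$. This proves the first bound in (5). Moreover, $C_2\bar u\le r\sigma\le1$, so $N\le\lceil\log_2(1/\eta)\rceil$, which proves the uplink bound.

Round $k$ invokes Lemma 3 with $a=r\bar u2^{-k}/(16\Lambda)$. Minimality of $N$ gives $a\ge cr\eta2^{N-k}$, so the condition on $T$ is met. Step 4 therefore uses at most
$$
C\sum_{k<N}\Big(1+\frac{\kappa\,4^{k-N}}{r^2T\eta^2}\Big)\Big(\log\frac1\delta+N-k\Big)
\le\frac{C\kappa\log(1/\delta)}{r^2T\eta^2}+CN\Big(N+\log\frac1\delta\Big)
$$
rollouts. This proves (6).

*Cost gaps.* Let $\Delta=e_N$. Drive the stationary states $x_t$ under $\widehat K$ and $x_t^\star$ under $K^\star$ by the same noise of client $i$. Their difference satisfies
$$
x_{t+1}-x_{t+1}^\star=A_{\widehat K}(x_t-x_t^\star)-B\Delta x_t^\star .
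$$
Lemma 1 gives $\|x_t-x_t^\star\|_{L^2}\le C\|\Delta x_t^\star\|_{L^2}$, and hence $\|\Delta x_t\|_{L^2}\le C\|\Delta x_t^\star\|_{L^2}$. By (2),
$$
J_i(\widehat K)-J_i^\star\le CJ_i^\star\langle\Delta,H_i\Delta\rangle .
$$
Averaging over $i$ and using (3) gives the second bound in (5). The third follows from $\langle\Delta,H_i\Delta\rangle\le\|\Delta\|\,\|H_i\Delta\|\le\eta^2/\gamma$. ∎

### Information in a Measured Cost

Write $\mathrm{Hel}^2$ for the squared $L^2$ distance between the square roots of two densities.

**Lemma 4.** Let $g$ be a standard Gaussian vector. Let $F,F'\succeq0$ each have at least $T\ge8$ eigenvalues no smaller than $\lambda>0$. Then, for an absolute constant $C_0$,
$$
\mathrm{Hel}^2(g^\top Fg,\,g^\top F'g)\le C_0\,\frac{(\operatorname{Tr}(F'-F))^2+\|F'-F\|_{\rm F}^2}{T\lambda^2}.
$$

*Proof.* By rotation invariance, we may take the two variables to be $\sum_j\lambda_jg_j^2$ and $\sum_j\lambda_j'g_j^2$, with eigenvalues in decreasing order. Put $v_j=\lambda_j'-\lambda_j$. Then $\sum_jv_j=\operatorname{Tr}(F'-F)$, and $\sum_jv_j^2\le\|F'-F\|_{\rm F}^2$ by the Hoffman–Wielandt inequality.

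Write $(g_1,\dots,g_T)=\sqrt Z\,\psi$, where $Z$ is chi-squared with $T$ degrees of freedom and $\psi$ is an independent uniform unit vector. Condition on $\psi$ and $(g_j)_{j>T}$. The variables become $aZ+b$ and $(a+\dot a)Z+b+\dot b$, where
$$
a,\ a+\dot a\ge\lambda,\qquad\dot a=\sum_{j\le T}v_j\psi_j^2,\qquad\dot b=\sum_{j>T}v_jg_j^2 .
$$
Interpolate linearly between them, with scale $a_s=a+s\dot a$. The score in $s$ is
$$
-\frac1{a_s}\Big[\dot a\,\frac{T-Z}2+\dot b\Big(\frac{T-2}{2Z}-\frac12\Big)\Big].
$$
Using $\mathbb EZ^{-1}=1/(T-2)$ and $\mathbb EZ^{-2}=1/((T-2)(T-4))$, the Fisher information is
$$
I_s=\frac1{a_s^2}\Big[\frac{T\dot a^2}2+\dot a\dot b+\frac{\dot b^2}{2(T-4)}\Big]
=\frac1{a_s^2}\Big[\frac{(\dot b+(T-4)\dot a)^2}{2(T-4)}+2\dot a^2\Big].
$$
For $T\ge8$, the square root of the density is continuously differentiable in $s$. So the conditional $\mathrm{Hel}^2$ is at most $\frac14\int_0^1I_s\,ds$. By joint convexity, the unconditional one is at most the expectation of this quantity.

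Now $\dot b+T\dot a$ is the conditional mean of $\sum_jv_jg_j^2$. Jensen's inequality gives
$$
\mathbb E(\dot b+T\dot a)^2\le\Big(\sum_jv_j\Big)^2+2\sum_jv_j^2,\qquad
\mathbb E\dot a^2\le\frac1T\sum_jv_j^2 .
$$
Substituting $(\dot b+(T-4)\dot a)^2\le2(\dot b+T\dot a)^2+32\dot a^2$ completes the proof. ∎

**Lemma 5.** In the setting of Section IV-B, let $T\ge8$ and $\delta\le1/16$. Consider the plants $(A+\tau X,B+\tau Y)$ with $\|X\|,\|Y\|\le C$. Suppose that, at $\tau=0$,
$$
\partial_\tau K^\star=\Delta,\qquad\|\Delta\|=1,\qquad|\partial_\tau J_i(K)|\le b_i\theta_i\quad\text{for }K\in\mathcal B,
$$
where $b_i\le C$. Suppose an $(S,S_0)$-local, $(\varepsilon,\delta)$-accurate procedure satisfies $\sum_i m_i(1+Tb_i^2)\le\mathcal I$ on every run, where $m_i$ counts the rollouts of client $i$ in $\mathcal B$. If $(1+S_0)T\varepsilon\le\varepsilon_0$, then
$$
\mathcal I\ge c\,\langle\Delta,\bar H\Delta\rangle\log(1/\delta)/\varepsilon .
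$$

*Proof.* We compare plant $0$ with plant $\tau$, where $\tau^2=16\varepsilon/\langle\Delta,\bar H\Delta\rangle$.

*Separation.* By (2) and $\bar W\succ0$, a gain of relative gap at most $\varepsilon$ for either plant is within $O(\sqrt\varepsilon)$ of that plant's optimum. Again by (2), its distance from the optimum in the norm defined by $\bar H$ is at most $(1+o(1))\sqrt{2\varepsilon}$. The two optima are $(4+o(1))\sqrt\varepsilon$ apart in this norm. So for small $\varepsilon_0$, no gain is accurate for both plants.

*One rollout.* For $K\in\mathcal B$, write $T\widehat J_i(K)=g^\top F_\tau g$, where $w_t=W_i^{1/2}g_t$. The matrix $F_\tau$ has size $2Tn_x$. Lemma 1 applies to the closed-loop matrix for all complex $|\tau|\le c$. On this disk, $\|F_\tau\|\le C\theta_i$, and $\operatorname{Tr}F_\tau/T$ is within $Ce^{-T/C}\theta_i$ of the average cost of plant $\tau$. Cauchy's estimates give
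$$
\|F_\tau-F_0\|_{\rm F}^2\le CT\tau^2\theta_i^2,\qquad
|\operatorname{Tr}(F_\tau-F_0)|\le T\theta_i\big(\tau b_i+C\tau e^{-T/C}+C\tau^2\big).
$$

To bound the eigenvalues from below, consider the $T$-dimensional subspace on which $g_t=0$ for $t<T$ and the remaining $g_t$ are multiples of a top eigenvector of $W_i$. There $x_T=0$, and $w_t$ equals $x_{t+1}$ minus the closed-loop matrix times $x_t$. Hence
$$
g^\top F_\tau g\ge\Lambda^{-1}\sum_{t>T}\|x_t\|^2\ge c\sum_{t\ge T}\|w_t\|^2\ge c\theta_i\|g\|^2 .
$$
The same holds for $F_0$, so Lemma 4 applies with $\lambda=c\theta_i$. Since $T\tau^2\le1$ for small $\varepsilon_0$, the two laws of the measured cost satisfy
$$
\mathrm{Hel}^2\le C\tau^2(1+Tb_i^2).
$$
For $K\in\mathcal K$, compactness and the same argument give $\mathrm{Hel}^2\le C_{\mathcal K}T\tau^2$. Choose $\varepsilon_0$ so that all these bounds are at most $1$ and $S_0C_{\mathcal K}T\tau^2\le1/4$.

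*The whole run.* The affinity $\int\sqrt{dP\,dP'}$ of one rollout is $1-\mathrm{Hel}^2/2\ge\exp(-\mathrm{Hel}^2)$. The procedure's choices have the same conditional law under both plants. Integrating out the rollouts from last to first shows that the affinity of the two transcripts is at least $\exp(-C\tau^2\mathcal I-1/4)$.

Le Cam's inequality [17, Lemma 2.3] states that the two error probabilities of any test sum to at least half the squared affinity. The output of the procedure yields a test with both errors at most $\delta$. Therefore
$$
2\delta\ge\tfrac12\exp(-2C\tau^2\mathcal I-1/2).
$$
For $\delta\le1/16$, this gives $2C\tau^2\mathcal I\ge\frac14\log(1/\delta)$. ∎

### Proof of Theorem 2

Let $\Delta$ be a unit maximizer in (3), chosen with $\Delta B=0$ in case (b). In each case we construct a path of plants with $\partial_\tau E_K=-\Psi\Delta$ at $(K,\tau)=(K^\star,0)$. By (2), at that point
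$$
\partial_\tau\nabla J_i=-2\Psi\Delta\Sigma_{\star,i}=-J_i^\star H_i\Delta . \tag{10}
$$
The implicit function theorem applied to $\nabla J=0$ then gives $\partial_\tau K^\star=\Delta$.

*Case (a).* The equation $E_\star=0$ gives $A=(I+BR^{-1}B^\top P_\star)A_\star$, so $\|A_\star^{-1}\|\le C\|A^{-1}\|$. In this case, constants may depend on $\|A^{-1}\|$. Following [15], take
$$
Y^\top=\Psi\Delta A_\star^{-1}P_\star^{-1},\qquad X=YK^\star .
$$
The closed-loop matrix at the nominal $K^\star$ does not depend on $\tau$, so neither does $P_{K^\star}$. Thus, at $K^\star$, we have $\partial_\tau J_i=0$ and $\partial_\tau E_K=-Y^\top P_\star A_\star=-\Psi\Delta$.

By Lemma 1 and Cauchy's estimates, the Hessian in $K$ of $\partial_\tau J_i$ is bounded by $C\theta_i$ on $\mathcal B$. Taylor's theorem and (10) therefore allow
$$
b_i=Cr\big(\|H_i\Delta\|+r\big).
$$
Since $r\le\gamma$, we have $b_i\le Cr\max_j\|H_j\Delta\|$.

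*Case (b).* Here $K^\star=0$, $P_\star=I$ and $\Psi=2$. Take $X=2B\Delta$ and $Y=0$. Then $\partial_\tau E_K=-B^\top X=-\Psi\Delta$ at $K^\star$. Differentiating the Lyapunov equation gives, for $K\in\mathcal B$,
$$
\partial_\tau J_i(K)=2\operatorname{Tr}(A_K^\top P_KX\Sigma_{K,i})=4\,\Delta\Sigma_{K,i}A_K^\top P_KB .
$$
Since $\Delta A_K=-\Delta BK=0$, we have $\Delta\Sigma_{K,i}=\Delta W_i$. Also $\|A_K\|\le r$. We may therefore take
$$
b_i=Cr\|H_i\Delta\|. \tag{11}
$$
This computation uses only $\Delta B=0$, and not the maximality of $\Delta$.

In both cases, $T\ge(r\gamma)^{-2}$ allows $\mathcal I=CSTr^2\max_i\|H_i\Delta\|^2$. Lemma 5 and (3) give (8). ∎

### Proof of Corollary 1

Use the path of case (b) with $\Delta=(0,1)$. By (11), $b_i\le CrM^{-1/2}$ for $i<M$, and $b_M\le Cr$. Since $m_M\le S/M$ and $T\ge M/r^2$, we may take $\mathcal I=CSTr^2/M$. Furthermore,
$$
\langle\Delta,\bar H\Delta\rangle=\frac{4\bar W_{22}}{\operatorname{Tr}\bar W}\ge2M^{-1/2}.
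$$
Lemma 5 gives the claim. ∎
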